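# Descending Quantization Is Optimal: The Bit Cost of Matching Unquantized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantized federated learning (FL) scheme should reach the loss that unquantized training reaches on the same problem. We determine how many uploaded bits this takes, including the leading constant, in the regime of high resolution and high dimension. Let $r_m$ bound the updates in round $m$ of a $K$-round run, and let $\delta$ be the resolution set by the loss tolerance. For convex losses, the cost per client and coordinate is $\sum_m\log(r_m/\delta)$, which is the descending rule of FedDQ. For non-convex losses, each term grows by $(K-m)\Lambda$, where $2^\Lambda$ is the largest possible expansion in one round. The converse holds for all interactive protocols in the non-convex case. In the convex case it holds for all protocols that make at most $d^{1/12}$ gradient evaluations in dimension $d$. Thus any fixed-bit method can need order $K^2$ rounds to match $K$ unquantized rounds. For non-convex training with many local steps, the descending order is also necessary: without extra rounds, every constant or ascending schedule pays asymptotically at least twice the optimal volume.

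## I. Introduction

Uploading model updates is a main cost of FL [1], and it is disputed how the bits should be spread over the rounds. AdaQuantFL [2] and DAdaQuant [3] raise the precision during training. FedDQ, due to Qu, Song and Tsui [4], fixes a bin width $\alpha$ and spends about $\log(\mathrm{range}/\alpha)$ bits per coordinate, so its precision falls as the updates shrink. The rules of [2] and [4] both come from optimizing an upper bound for one quantizer. Such an argument cannot exclude a better protocol.

Existing converses concern the worst-case error over a class of losses. For strongly convex losses with bounded condition number, the cost grows like $\log(1/\epsilon)$ [5], [6]. A constant bit-length preserves the worst-case rate of gradient descent with one worker [7]. Further bounds cover regression [8], quantized stochastic oracles [9], [10], and restricted families of compressors and algorithms [11], [12].

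A training run can be far faster than the worst case of its class, and these results do not say what it costs to keep up with such a run. We ask a protocol to match the unquantized loss on every instance. Our contributions are the following.

1) We prove a lower bound on the total volume for every regularly decaying sequence of update ranges (Theorem 1). It allows arbitrary encoders, client memory, any number of rounds and a free downlink.

2) For non-convex training with many local steps, we show that a protocol without extra rounds must send its bits early (Theorem 2).

3) We show that a descending scalar quantizer meets these bounds with leading constant one (Theorem 3).

To our knowledge, these are the first converses that identify a descending schedule as optimal.

## II. Preliminaries

### A. Federated Learning

There are $n\ge2$ clients. Client $i$ holds $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1n\sum_if_i$. Let $T_i$ be the map that performs $\tau$ gradient steps on $f_i$ with step size $\eta$. The unquantized run starts at $X_0=0$ and follows

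$$\Delta X_m^i=T_i(X_m)-X_m,\qquad X_{m+1}=X_m+\frac1n\sum_i\Delta X^i_m,\qquad 0\le m<K. \tag{1}$$

We also put $\Delta X_K^i=-\eta\nabla f_i(X_K)$. Gradients are exact. Logarithms are binary, and $C$ denotes a sufficiently large absolute constant whose value may change.

### B. Communication Protocols

In a protocol, the bits sent so far determine which client speaks next. That client uploads a bit that depends arbitrarily on its own loss and on the earlier bits. Everyone sees all uploaded bits and shares randomness, so the downlink is free. The server computes an output $\hat X$ from this transcript. The *volume* is the worst-case total number of uploaded bits.

A protocol has $R$ *rounds* if it consists of $R$ batches of self-delimiting messages, one per client, and no message depends on another message of its own batch.

Fix $\epsilon>0$. A protocol is *matching* for a class of instances if, on each instance,

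$$f(\hat X)\le f(X_K)+\epsilon \tag{2}$$

with probability at least $2/3$. We call $\delta=\sqrt{\eta\epsilon}$ the *resolution*.

## III. Intuitive and Theoretical Analysis

### A. Intuitive Analysis

Two effects favor high precision early in training.

1) An early update is large, but its fine digits still determine where the other clients evaluate their next gradients. A well-conditioned loss repairs an error in these digits. A general convex loss may pass the error into a nearly flat direction, where it is slow to remove. Every update then needs the same absolute accuracy.

2) Under negative curvature, an error can grow in every remaining round. Early updates then need a higher absolute accuracy than late ones.

A converse must also defeat protocols that ignore the trajectory and minimize $f$ in some other way. We embed a hard optimization problem in $f$, together with an encrypted copy of its solution. The unquantized run computes the key and decrypts the solution. A protocol that leaves out more than a small share of the digits learns almost nothing about the key. This adapts the cheat-sheet method of query and communication complexity [13], [14] to gradient dynamics.

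### B. Theoretical Analysis

The class of instances is defined by the first two assumptions below.

**Assumption 1.** Each $f_i$ is differentiable and bounded below. Both $f_i+\frac\rho2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f_i$ are convex, where $0\le\rho\le L\le1/\eta$.

**Assumption 2.** For known numbers $r_0\ge\dots\ge r_K\ge\delta$, we have $\|\Delta X_m^i\|_\infty\le r_m$ for all $i$ and $0\le m\le K$.

Convex losses correspond to $\rho=0$, and general $L$-smooth losses to $\rho=L$. The range of an update in the sense of [4] is at most $2r_m$. For the converses, the bounds $r_m$ must decay to the resolution without abrupt jumps.

**Assumption 3.** We have $r_K=\delta$ and $r_{m+1}\ge\beta r_m$, where $\beta=\max\{\frac12,(1-\eta L/2)^\tau\}$.

Put $\lambda=(1+\eta\rho)^\tau$ and $\Lambda=\log\lambda$. The central quantity is the non-increasing sequence

$$b_m=\log\frac{r_m}{\delta}+(K-m)\Lambda. \tag{3}$$

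For the error terms, let $\rho_*=\rho$ if $\rho>0$ and $\rho_*=L$ otherwise, and put

$$\Gamma=\frac{2ndK\tau(b_0+2)}{\eta\rho_*},\qquad K_0=\#\{0\le m\le K:r_m<\Gamma^{23}\delta\}.$$

**Theorem 1 (volume).** *Let Assumptions 1–3 hold and $d\ge(\log\Gamma)^C$. The volume is at least*

$$n(d-\sqrt d)\sum_{m=0}^K\Big(b_m-(K_0+2)\Lambda-C\log\Gamma\Big) \tag{4}$$

*for each of the following:*

*(a) every matching protocol, if $\rho>0$;*

*(b) every matching protocol that accesses the losses through at most $d^{1/12}$ value and gradient evaluations in total, if $\rho=0$;*

*(c) every protocol that achieves $\|\hat X-X_K\|\le\delta$ with probability at least $2/3$ on each instance, for any $\rho$.*

For convex losses $\Lambda=0$, and (3) is the FedDQ rule. Taking $\rho=L/(\tau K)$ changes each $b_m$ by less than two bits. That small amount of non-convexity therefore makes the FedDQ volume necessary even with unlimited local computation.

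**Theorem 2 (order).** *Let Assumptions 1–3 hold, $\lambda\ge\Gamma^5$ and $d\ge(K\log\Gamma)^C$. Consider a matching protocol with $K+1$ rounds and volume at most $\Gamma^2$. For every $1\le j\le K+1$, the worst-case upload of every client during the first $j$ rounds is at least*

$$(d-\sqrt d)\sum_{0\le m<j-K_0-3}\Big(b_m-(K_0+2)\Lambda-CK\log\Gamma\Big). \tag{5}$$

Both theorems are proved in the Appendix.

## IV. Design and Convergence Proof

### A. Design of the Descending Quantizer

Start from $\hat X_0=0$. In round $m<K$, client $i$ computes $T_i(\hat X_m)-\hat X_m$. In a final round $m=K$, it computes $-\eta\nabla f_i(\hat X_K)$. It rounds each coordinate to an adjacent multiple of

$$\alpha_m=\frac{\delta\,\lambda^{m-K}}{2K\sqrt d}$$

and uploads the result. The server adds the average to $\hat X_m$ to obtain $\hat X_{m+1}$, and outputs $\hat X=\hat X_{K+1}$.

For convex losses the bin width is constant, as in FedDQ. Decreasing relative precision is also used in inexact Krylov methods [15].

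### B. Convergence Proof

**Theorem 3.** *Under Assumptions 1 and 2, this protocol always satisfies (2). In round $m$ it uses at most $b_m+\log(K\sqrt d)+5$ bits per client and coordinate.*

*Proof.* Each $T_i$ is $\lambda$-Lipschitz. Hence $e_m=\|\hat X_m-X_m\|$ satisfies $e_{m+1}\le\lambda e_m+\sqrt d\,\alpha_m$, and induction gives

$$e_m\le \frac{m\,\delta\,\lambda^{m-1-K}}{2K},\qquad m\le K.$$

Every entry quantized in round $m$ has magnitude at most $r_m+(\lambda+1)e_m\le r_m+\delta\lambda^{m-K}$. So at most $11K\sqrt d\,2^{b_m}$ grid values can occur, which gives the bit-length.

Let $Q(x)=f(\hat X_K)+\langle\nabla f(\hat X_K),x-\hat X_K\rangle+\frac1{2\eta}\|x-\hat X_K\|^2$. Assumption 1 gives $f\le Q$ and $Q(X_K)\le f(X_K)+e_K^2/\eta$. The output lies within $\delta/2$ of the minimizer of $Q$, and $e_K\le\delta/2$. Therefore

$$f(\hat X)\le\min Q+\frac{\delta^2}{8\eta}\le f(X_K)+\frac{3\delta^2}{8\eta}\le f(X_K)+\epsilon.\qquad\blacksquare$$

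## V. Examples and Discussions

### A. Setup

Let $K\to\infty$ with $\eta L$ fixed. Let $n,\tau,d$ be at most polynomial in $K$, with $d\ge(nK\tau)^C$. In both examples below, $\log\Gamma=O(\log K)$, and the protocol of Section IV respects the evaluation limit of Theorem 1(b).

*Convex losses with linearly converging updates.* Take $\rho=0$ and $r_m=\delta\,2^{a(K-m)}$, where $a>0$ is fixed and $2^{-a}\ge\beta$.

*General smooth losses.* Take $\rho=L$ and $r_m=\delta\min\{K^A,\beta^{m-K}\}$, where $A$ is a large constant. Then $K_0=O(\log K)$, and the resolution is only polynomially smaller than the initial range.

### B. Results

Theorems 1 and 3 give the following values, up to factors $1+o(1)$. In the convex row, the protocols are those of Theorem 1(b).

| Losses | Optimal volume | Rounds needed at $b$ bits per coordinate |
|---|---|---|
| Convex | $\frac12\,nd\,aK^2$ | $aK^2/(2b)$ |
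| General smooth | $\frac12\,nd\,K^2\tau\log(1+\eta L)$ | $K^2\tau\log(1+\eta L)/(2b)$ |

For fixed $r_0$ and $\eta$, the convex volume is $\Theta(nd\log^2(1/\epsilon))$, although the unquantized run lasts only $O(\log(1/\epsilon))$ rounds. The $\log(1/\epsilon)$ cost known under strong convexity [6], [7] thus does not extend to convex runs whose updates converge linearly. Error feedback, compression of differences and acceleration are all covered by the converse.

Now take the second example with $\tau/\log K\to\infty$, and apply Theorem 2 with $j=\lceil\sqrt K\rceil$. The first $j$ rounds must average at least $(1-o(1))K\Lambda$ bits per coordinate. A constant or ascending schedule with $K+1$ rounds must keep at least this bit-length afterwards. Its volume is then at least $(1-o(1))ndK^2\Lambda$, which also holds trivially if the volume exceeds $\Gamma^2$. This is twice the optimum, whatever encoder is used.

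These are worst-case statements, proved with specially constructed losses. They are sharp when the average of $b_m$ dominates the error terms in (4) and (5). They do not rank schedules that use only a few bits per coordinate.

## VI. Conclusion

At high resolution, the least volume that guarantees the loss of unquantized training is asymptotically that of the descending schedule (3). For non-convex training with many local steps and no extra rounds, constant and ascending schedules cost at least twice as much. We have not proved the necessity of the descending order for convex losses, nor removed the evaluation limit in Theorem 1(b). That limit enters only through Lemma 4(b).

## Appendix

We first fix notation. Replacing $f_i$ by $\eta f_i$, we may assume $\eta=1$, so that $L\le1$ and $\epsilon=\delta^2$. The hypotheses on $d$ make $d$ and $\Gamma$ larger than any required constant. Put

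$$B=\Gamma^2,\qquad c=\Gamma^{-2},\qquad\theta=\Gamma^{-4},\qquad N=\lfloor d^{1/12}\rfloor+1.$$

Let $q=1$ if $\rho>0$, and $q=N^5$ if $\rho=0$. Put $\ell_0=q\lceil11\log\Gamma\rceil$ and $\ell=3\ell_0$. A uniform grid gives a map $\mathrm{dec}:\{0,1\}^{\ell_0}\to[-1,1]^q$ whose image is within Euclidean distance $\Gamma^{-10}$ of every point of the cube. Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

Take $J=0$ for Theorem 1 and $J=K+1-j$ for Theorem 2. Set

$$K'=K-K_0,\qquad M=K'-J-2,\qquad p=d-1-(J+1)\ell-q.$$

The hypotheses on $d$ give $p\ge d-\sqrt d$. If $M\le0$, then (5) is empty, and in Theorem 1 every summand of (4) is non-positive. So assume $M\ge1$. By Assumption 3,

$$\Gamma^{23}\delta\le r_{K'}\le2\Gamma^{23}\delta. \tag{6}$$

**The key.** Positive integers $N_0,\dots,N_{M-1}$ will be chosen in Lemma 3. For each $m<M$, client $i$ holds a vector $a_{m,i}\in\{0,\dots,N_m-1\}^p$ and a table $H_{m,i}$. The table maps each possible value of $y_m=\sum_ia_{m,i}$ to $\{0,1\}^\ell$.

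For Theorem 2 there are also tables $G_1,\dots,G_J:\{0,1\}^\ell\to\{0,1\}^\ell$. The client whose upload is being bounded holds the odd ones, and one other client holds the even ones. All vectors and table entries are independent and uniform. Define

$$\mathsf k_0=\bigoplus_{m,i}H_{m,i}(y_m),\qquad\mathsf k_\nu=G_\nu(\mathsf k_{\nu-1}).$$

The key $\mathsf k$ consists of the first $\ell_0$ bits of $\mathsf k_J$.

Write $a$ for all the vectors and $H_i$ for the tables $(H_{m,i})_m$. Let $\mathrm{TV}(\,\cdot\mid Y)$ be the total variation distance of a conditional law given $Y$ from the uniform law. Its expectation does not increase when we condition on less. Finally, put

$$S=p\sum_{m<M}\log N_m,\qquad D=9\ell+2+M\log(B+3\ell).$$

**Lemma 1.** *Let $\Pi$ be the transcript of a deterministic protocol on these data, with volume at most $B$. Let $\mathcal E_i$ be the event that client $i$ uploads at most $S-D$ bits. Then*

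$$\mathbb E\big[1_{\mathcal E_i}\,\mathrm{TV}(\mathsf k_0\mid\Pi,a,H_i)\big]\le2^{-\ell}.$$

*Proof.* Fix all data except $a_i=(a_{m,i})_m$ and the $H$-tables of the other clients. Each transcript corresponds to a product set $A\times T$ of these two inputs. We discard two kinds of transcripts in $\mathcal E_i$.

For fixed tables, a transcript is determined by the bits of client $i$, and these bit strings are prefix-free. So at most $2^{S-D}$ transcripts in $\mathcal E_i$ can occur, each with conditional probability $|A|2^{-S}$. Those with $|A|<2^{D-3\ell}$ therefore have total probability at most $2^{-3\ell}$. Since there are at most $2^B$ transcripts, those with $\Pr(T)<2^{-B-3\ell}$ also have total probability at most $2^{-3\ell}$.

Take a remaining transcript and a nonzero $\xi\in\{0,1\}^\ell$. The signs

$$\varepsilon_m(y)=(-1)^{\xi\cdot\bigoplus_{i'\ne i}H_{m,i'}(y)}$$

are independent and uniform before conditioning on $T$. Up to a sign determined by $a_i$, we have $(-1)^{\xi\cdot\mathsf k_0}=\prod_m\varepsilon_m(y_m)$. Thus, for a suitable choice of signs,

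$$\frac1{|A|}\sum_{a_i\in A}\Big|\mathbb E\big[(-1)^{\xi\cdot\mathsf k_0}\mid a_i,T\big]\Big|=\mathbb E[Q\mid T],\qquad Q=\frac1{|A|}\sum_{a_i\in A}\pm\prod_m\varepsilon_m(y_m).$$

Distinct $a_i$ give distinct monomials. So $Q$ has degree $M$ and $\|Q\|_2=|A|^{-1/2}$.

The hypercontractive inequality [16, Theorem 9.21] states that a polynomial of degree $M$ in independent uniform signs satisfies $\|Q\|_P\le(P-1)^{M/2}\|Q\|_2$ for $P\ge2$. With $P=B+3\ell$, Hölder's inequality gives

$$\mathbb E[Q\mid T]\le\Pr(T)^{-1/P}\|Q\|_P\le2P^{M/2}2^{-(D-3\ell)/2}=2^{-3\ell}.$$

The distance from the uniform law is at most the sum of the absolute biases over $\xi\ne0$. The expectation in the lemma is therefore at most $(2+2^\ell)2^{-3\ell}\le2^{-\ell}$. $\blacksquare$

The next lemma uses the pointer-chasing argument of Nisan and Wigderson [17].

**Lemma 2.** *Consider a deterministic protocol with volume at most $B$. Suppose that one of the following holds:*

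*(a) $J=0$ and the volume is at most $n(S-D)$;*

*(b) the protocol has $j+J$ rounds, and the client $i$ that holds the odd tables uploads at most $S-D$ bits in the first $j$ rounds.*

*Then $\mathbb E\,\mathrm{TV}(\mathsf k\mid\Pi)\le2^{-\ell_0}/10$.*

*Proof.* In case (a), the events $\mathcal E_i$ cover all transcripts. Lemma 1 gives the bound $n2^{-\ell}$, which suffices.

In case (b), regard client $i$ as one side and all other clients as the other side. Let $Y_\nu$ consist of $a$, $H_i$, the first $j+\nu$ rounds, and $\mathsf k_0,\dots,\mathsf k_{\nu-1}$. After $a$ and $H_i$, each item can be revealed by one side as a function of its input and the earlier items. The two inputs are therefore independent given $Y_\nu$. One side can compute $\mathsf k_\nu$ from its input and $Y_\nu$, while the opposite side holds $G_{\nu+1}$.

Let $Y'$ consist of $Y_\nu$ and the next-round messages of the side holding $G_{\nu+1}$. These messages do not change the conditional law of $\mathsf k_\nu$. Also $I(G_{\nu+1};Y')\le B+J\ell\le2B$. The entries of $G_{\nu+1}$ are independent, so Pinsker's inequality gives

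$$2^{-\ell}\sum_x\mathbb E\,\mathrm{TV}(G_{\nu+1}(x)\mid Y')\le\sqrt{2B\,2^{-\ell}}.$$

Passing from $Y'$ to $Y_{\nu+1}$ does not change the conditional law of $G_{\nu+1}$. Replacing the uniform $x$ by $\mathsf k_\nu$, we obtain

$$\mathbb E\,\mathrm{TV}(\mathsf k_{\nu+1}\mid Y_{\nu+1})\le\mathbb E\,\mathrm{TV}(\mathsf k_\nu\mid Y_\nu)+\sqrt{2B\,2^{-\ell}}.$$

Lemma 1, applied to the first $j$ rounds, bounds the term with $\nu=0$ by $2^{-\ell}$. Since $Y_J$ contains $\Pi$, the required expectation is at most $2^{-\ell}+J\sqrt{2B\,2^{-\ell}}$. This is at most $2^{-\ell_0}/10$, because $J\le\Gamma$ and $2^{\ell_0}\ge\Gamma^{11}$. $\blacksquare$

We now make the unquantized run compute the key. A *core* is a tuple $g_1,\dots,g_n$ of functions on $\mathbb R^q$ that are 1-Lipschitz, 1-smooth and bounded below, and are convex if $\rho=0$. Write $\bar g=\frac1n\sum_ig_i$. Let $z$ denote the last $q$ coordinates of $x\in\mathbb R^d$.

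**Lemma 3.** *There are a scale $Z\ge\Gamma^{11}\delta$ and integers $N_m$ with*

$$\log N_m\ge b_m-(K_0+2)\Lambda-C(J+1)\log\Gamma \tag{7}$$

*for which the following holds. From its own vectors and tables and any string $\pi\in\{0,1\}^{\ell_0}$, client $i$ can build a function $F_i$. For all data and every core, the losses*

$$f_i(x)=F_i(x)+\frac{\delta Z}{\tau}\,g_i(z/Z)$$

*have these properties:*

*(i) Assumptions 1 and 2 hold.*

*(ii) The last block $z_K$ of $X_K$ satisfies $\|z_K/Z-\mathrm{dec}(\pi\oplus\mathsf k)\|\le\Gamma^{-10}$.*

*(iii) If $f(x)\le f(X_K)+\epsilon$, then $\bar g(z/Z)\le\bar g(z_K/Z)+\Gamma^{-10}$.*

*Proof.* Write $x=(t,y,w^0,\dots,w^J,z)$, where $t\in\mathbb R$, $y\in\mathbb R^p$ and $w^\nu\in\mathbb R^\ell$. We construct

$$F_i=\phi(t)+\Psi(x)+\chi(t)\Omega(w)+(\text{look-up terms}).$$

*Step 1: the clock and the convex background.* Let $\zeta=L/(4K\tau)$. For $m<K$ and $m\tau\le k\le(m+1)\tau$, put

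$$s_k=\frac{r_m}\tau\Big(\frac{r_{m+1}}{r_m}\Big)^{k/\tau-m}(1-\zeta)^k,\qquad t_k=\sum_{k'<k}s_{k'}.$$

Then $r_m/(4\tau)\le s_k\le r_m/\tau$ and $\zeta\le1-s_{k+1}/s_k\le3L/4$. Also $s_{K\tau}\le\delta$. The coordinate $t$ will equal $t_k$ after $k$ local steps.

Let $k^*=K'\tau$, $\bar s=s_{k^*-1}$, $o=(t_{K\tau},0)$ and $R=t_{K\tau}-t_{k^*}+\bar s/4$. Let $\Psi$ be radial about $o$, with $\Psi(o)=0$. Its radial derivative at distance $u$ is $0$ for $u\le R$, is $cu$ for $u\ge R+\bar s/4$, and is linear in between. Thus $\Psi$ is convex, and its Hessian has norm at most $8cK\tau\le L/8$. On the half-space

$$\mathcal H=\{t\le t_{k^*-1}+\bar s/4\},$$

we have $\nabla\Psi(x)=c(x-o)$ and $\Psi\ge c\bar s^2/32$.

Let $\phi'$ interpolate linearly the values

$$\phi'(t_k)=-s_k+c\,(t_{K\tau}-t_k)\,1[k<k^*],$$

and continue it with slope $L/2$ outside $[0,t_{K\tau}]$. The second term lowers each slope by at most $cK\tau\le\zeta$. Hence

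$$0\le\phi''\le3L/4,\qquad\phi(t_{K\tau})-\min\phi\le\delta^2/L. \tag{8}$$

*Step 2: expansion.* Put $W=\theta r_{K'}$. Let $\omega$ be even, with $\omega(0)=0$. Its derivative is $-\rho u$ on $[0,W]$, returns linearly to zero at $3W$, and is zero afterwards. Let $\Omega(w)$ be the sum of $\omega$ over all coordinates of $w^0,\dots,w^J$, and put

$$\chi(t)=\psi\big(4\max\{t-t_{k^*-1},0\}/\bar s\big).$$

The term $\chi\Omega$ is supported in $\mathcal H$, and $|\Omega|\le2dW^2$. Its Hessian is the sum of a diagonal part on $w$, with entries in $[-\rho,\rho/2]$, and a remainder involving $\chi'$ and $\chi''$. Since $W/\bar s\le4\tau\theta$, the remainder has norm at most

$$C\big(\sqrt d\,W/\bar s+dW^2/\bar s^2\big)\le c/2.$$

At a step $k<k^*$, the terms defined so far move $t_k$ to $t_{k+1}$ and multiply $y$ and $z$ by $1-c$. They multiply each $w$-coordinate lying in $[-W,W]$ by $\kappa=1+\rho-c$. Their action on a $w$-coordinate is increasing and odd, and it maps $[-3W,3W]$ into itself. We will use $\kappa\le2$ and $\kappa^k\ge(1+\rho)^k/2$ for $0\le k\le K\tau$.

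*Step 3: look-up terms.* Choose a step $k$, a source block $v$ with a unit $u>0$, a different target block $v'$, and a radius $\sigma\le\min\{u/2,s_k/4\}$. For a vector-valued table $h$ on finitely many integer vectors $e$, define the term

$$-\sum_e\psi\Big(\frac{\|(t-t_k,\ v-ue)\|}{\sigma}\Big)\sum_lh_l(e)\,v'_l\,\psi\Big(\frac{v'_l}{2\sigma}\Big). \tag{9}$$

We also allow a term without a source, in which $h$ is a single vector.

At most one summand over $e$ is nonzero at any point. Differentiating twice bounds the Hessian of (9) in norm by $Cd\max_e\|h(e)\|_\infty/\sigma$. Suppose that $t=t_k$, $v=ue$ and $\|v'\|_\infty\le\sigma$. Then the only contribution of (9) to a gradient step is to add $h(e)$ to $v'$.

Define the units

$$u_\nu=\theta W(\theta\kappa^{\tau-1})^{\nu-J},\qquad v_m=\theta^{-1}u_0\,\kappa^{1-\tau(M-m)},\qquad Z=\theta^2W,$$

and put $N_m=\lceil\theta r_m/v_m\rceil$. If $J>0$, then $\lambda\ge\Gamma^5$ gives $\theta\kappa^{\tau-1}\ge1$. So in all cases $u_\nu\le\theta W$ and $v_m\le2W$. Moreover,

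$$v_m\le4W(2/\theta)^J\lambda^{-(K'-2-m)}.$$

Together with (6), this proves (7) and $Z\ge\Gamma^{11}\delta$.

We place the following terms at the *last local step* of the indicated rounds. A term with a source has radius half its source unit.

- **Write**, in round $m$, for $0\le m\le M$. There is no source, the radius is $s_k/4$, and the target is $y$. With $a_{-1,i}=a_{M,i}=0$, client $i$ uses
$$h=n(1-c)^{1-\tau}v_m\,a_{m,i}-n(1-c)v_{m-1}\,a_{m-1,i}.$$
- **Hash**, in round $m+1$, for $0\le m<M$. The source is $y$ with unit $v_m$, and the target is $w^0$. Client $i$ uses $h(e)=n\theta v_mH_{m,i}(e)$.
- **Chase**, in round $M+\nu$, for $1\le\nu\le J$. The source is $w^{\nu-1}$ with unit $u_{\nu-1}$, and the target is $w^\nu$. Only the holder of $G_\nu$ has this term, with $h(e)=n\theta u_{\nu-1}G_\nu(e\bmod2)$.
- **Decrypt**, in round $M+J+1=K'-1$. The source is $w^J$ with unit $u_J$, and the target is $z$. Every client uses $h(e)=Z\,\mathrm{dec}(\pi\oplus e')$, where $e'$ consists of the first $\ell_0$ bits of $e\bmod2$.

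In the last two kinds, $e$ ranges over $\{0,\dots,nK\}^\ell$.

Every term has $\|h\|_\infty/\sigma\le64n\tau\theta$, so its Hessian has norm at most $c/4$. All terms are supported in $\mathcal H$. Terms from different steps have disjoint supports, so at most two terms overlap at any point.

*Step 4: curvature and the minimum.* All gradients are Lipschitz, so it suffices to bound Hessians almost everywhere. The term $\phi$, the diagonal part from Step 2 and the core act on separate blocks. Their combined Hessian has eigenvalues in $[-\rho,3L/4]$. Here we use that the core contributes norm at most $\delta/Z\le\rho_*/2$ and is convex when $\rho=0$.

The look-up terms and the remainder from Step 2 have total Hessian norm at most $c$. They are supported in $\mathcal H$, where $\nabla^2\Psi=cI$. Together with $\Psi$, they therefore contribute eigenvalues in $[0,L/4]$. This proves the curvature bounds.

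In the same way, $\Psi/2$ plus the look-up terms is convex. This function vanishes near $o$, so it is non-negative. On $\mathcal H$ we also have $\Psi/2\ge c\bar s^2/64\ge2dW^2\ge|\chi\Omega|$. Hence

$$F_i(x)\ge\min\phi\quad\text{for all }x, \tag{10}$$

and Assumption 1 holds.

*Step 5: the trajectory.* We follow the run by induction over steps. Within a round, all clients have the same $(t,y,w)$ until the last step is taken. The server then averages their look-up contributions. The core moves only $z$, by at most $\delta/\tau$ per step and $K\delta$ in total.

The write term of round $m$ cancels the previous content of $y$. When the last step of round $m+1$ begins, the block $y$ equals exactly $v_my_m$. The hash terms then add $\theta v_m\sum_iH_{m,i}(y_m)$ to $w^0$. By the choice of $v_m$, when the last step of round $M+1$ begins,

$$w^0=u_0\sum_{m,i}H_{m,i}(y_m).$$

This integer vector is $\mathsf k_0$ modulo 2. Likewise, for $\nu\ge1$, we have $w^\nu=u_\nu\mathsf k_\nu$ when that block is read. The decrypt term therefore adds $Z\,\mathrm{dec}(\pi\oplus\mathsf k)$ to $z$.

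The conditions needed for these steps hold. Just before a write, hash, chase or decrypt term acts, its target has sup-norm at most $2n\theta r_m$, $2nK\theta v_m$, $0$ or $K\delta$, respectively. Each bound is below the corresponding radius. Until a block $w^\nu$ is read, its entries are at most $2nKu_\nu\le W$, so it is multiplied by exactly $\kappa$ in each step. Afterwards its entries stay in $[-3W,3W]$.

From step $k^*$ onwards, $y=0$ and $\|(w,z)\|\le3W\sqrt d\le\bar s/4$. The iterates thus lie in the ball of radius $R$ about $o$, where $F_i=\phi(t)$. The clock continues to follow $t_k$, and only the core moves any other coordinate. Since $K\delta/Z\le\Gamma^{-10}$, property (ii) follows.

The clock moves by at most $r_m$ in round $m$. For $m<K'$, every other coordinate of a local update has magnitude at most $Cn\theta r_m\le r_m$. For $K'\le m<K$, its magnitude is at most $\delta$. Finally, $\|\nabla f_i(X_K)\|_\infty\le\delta$. This proves Assumption 2 and completes (i).

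Since $F_i(X_K)=\phi(t_{K\tau})$, equations (8) and (10) show that $f(x)\le f(X_K)+\delta^2$ implies

$$\frac{\delta Z}\tau\big(\bar g(z/Z)-\bar g(z_K/Z)\big)\le\frac{2\delta^2}L.$$

As $2\tau\delta/(LZ)\le\Gamma^{-10}$, property (iii) follows. $\blacksquare$

Say that $z$ *solves* a core if $\bar g(z)\le\min_{\|u\|\le1}\bar g(u)+\Gamma^{-8}$. The last lemma supplies hard cores. Part (b) is the standard construction of [18], with random directions as in [19].

**Lemma 4.** *(a) If $\rho>0$, no protocol of volume at most $B$ solves every core with probability at least $1/2$.*

*(b) If $\rho=0$, no randomized algorithm with at most $N-1$ value and gradient evaluations solves every core with probability at least $1/2$.*

*Proof.* (a) Deciding whether two privately held sets $S_1,S_2\subseteq\{1,\dots,P\}$ intersect, with shared randomness and error at most $1/3$, takes $\Omega(P)$ bits [20]. Take $P=\lceil\Gamma^3\rceil$ and a small absolute constant $c_1>0$. Define the core by

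$$g_i(z)=-c_1P^{-2}\sum_{e\in S_i}\psi\big(2(Pz-e)\big)\quad(i=1,2),\qquad g_i=0\quad(i>2).$$

If the sets intersect, the minimum of $\bar g$ is $-2c_1P^{-2}/n$. A solution then has value below $-c_1P^{-2}/n$, so the integer nearest to $Pz$ belongs to both sets. Two more bits verify this. Running the protocol twice would decide intersection with error at most $1/4$ using $2B+4$ bits, a contradiction.

(b) Let $e_1,\dots,e_N$ be independent uniform unit vectors in $\mathbb R^q$, and let $\gamma=N^{-3/2}/8$. Put

$$U(z)=\max\Big\{\max_{l\le N}\big(\langle e_l,z\rangle-l\gamma\big),\ 2\|z\|-4\Big\}.$$

Let $\tilde U(z)$ be the average of $U$ over the ball of radius $\gamma/4$ about $z$. It is convex, 2-Lipschitz, $(8q/\gamma)$-smooth and within $\gamma/2$ of $U$. So $g_i=\gamma\tilde U/(8q)$, for all $i$, is a core.

Treat the output as query number $N$. Consider a modified run in which query $k$ is answered after deleting the terms with $l>k$. In that run, query $k$ is independent of $e_k,\dots,e_N$. For a uniform unit vector $e$ and a fixed $z$,

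$$\Pr\big(|\langle e,z\rangle|>s\|z\|\big)\le2\exp(-qs^2/2).$$

Since $q=N^5$, a union bound gives the following with probability at least $0.9$. Every query $z$ with number $k$ and $\|z\|\le5$ satisfies $|\langle e_l,z\rangle|\le\gamma/4$ for all $l\ge k$. Also $|\langle e_l,e_{l'}\rangle|\le1/(4N)$ for $l\ne l'$.

On this event, deleting the terms does not change $U$ on any averaging ball. They are dominated by term $k$ if $\|z\|\le5$, and by the norm term otherwise. The modified and true runs therefore coincide, and the output has $U\ge-(N+\frac14)\gamma$.

The point $-\sum_le_l/(2\sqrt N)$ lies in the unit ball and has $U\le-3N\gamma$. The gap in $\bar g$ is thus at least $N\gamma^2/(8q)>\Gamma^{-8}$. $\blacksquare$

**Proof of Theorems 1 and 2.** Suppose that a matching protocol has volume at most $B$ and satisfies condition (a) or (b) of Lemma 2. If $\rho=0$, suppose also that it respects the evaluation limit. We show that it solves every core.

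Fix a core, and choose $\mathsf c$ so that $\mathrm{dec}(\mathsf c)$ is within $\Gamma^{-10}$ of a minimizer of $\bar g$ on the unit ball. For each $\pi$, run the protocol on the losses of Lemma 3, with random vectors and tables. Let $\mathcal S_\pi$ be the event that the last block $\hat z$ of the output, divided by $Z$, solves the core.

If $\pi=\mathsf k\oplus\mathsf c$, Lemma 3 shows that every output satisfying (2) solves the core, because $3\Gamma^{-10}\le\Gamma^{-8}$. For fixed $\pi$ and fixed protocol randomness, the event $\mathcal S_\pi$ is determined by the transcript. Applying Lemma 2 separately for each $\pi$ and averaging over the randomness gives

$$\frac23\le\sum_\pi\Pr\big(\mathcal S_\pi,\ \mathsf k=\pi\oplus\mathsf c\big)\le2^{-\ell_0}\sum_\pi\Pr(\mathcal S_\pi)+\frac1{10}. \tag{11}$$

So the protocol solves the core with probability above $1/2$ even when $\pi$ is uniform and independent of everything else.

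Clients that hold only the core can carry out this experiment, drawing $\pi$, the vectors and the tables from shared randomness. The volume is unchanged, and each evaluation of $f_i$ needs one evaluation of $g_i$. This contradicts Lemma 4.

For Theorem 1(c), take the zero core and let $\mathcal S_\pi$ be the event $\|\hat z/Z-\mathrm{dec}(\mathsf c)\|\le1/3$. By Lemma 3(ii), (11) holds for every $\mathsf c$. The experiment with uniform $\pi$ does not depend on $\mathsf c$. Two strings whose decodings are at distance at least one then give disjoint events, each of probability above $1/2$. This is again a contradiction.

It remains to count bits. By (7) and $D\le CpM\log\Gamma$,

$$S-D\ge p\sum_{m<M}\Big(b_m-(K_0+2)\Lambda-C(J+1)\log\Gamma\Big). \tag{12}$$

For Theorem 1, we may assume that the volume is at most $B$, since (4) is smaller than $B$. The argument above then shows that the volume exceeds $n(S-D)$. By (6) and Assumption 3, the summands of (4) with $m\ge M=K'-2$ are non-positive. Thus (12) and $p\ge d-\sqrt d$ give (4).

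For Theorem 2, the argument shows that the chosen client uploads more than $S-D$ bits in the first $j$ rounds on some instance. Here $M=j-K_0-3$ and $J\le K$, so (12) gives (5). $\blacksquare$
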